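\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hyp}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\dK}{d_{\mathrm{Kol}}}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}
\title[Non-ergodic Vasicek model with self-similar Gaussian noise]
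{Limit Laws and Exact Convergence Rates for the Non-Ergodic Vasicek Model
Driven by an Arbitrary Self-Similar Gaussian Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the least squares estimators of the two drift parameters of a
non-ergodic Vasicek model whose noise is any nontrivial continuous self-similar
Gaussian process, with index $H\in(0,1)$ and covariance $R$. We show that the
normalized estimators have a joint limit law if and only if $T^{-H}R(1,T)$
converges, and that the convergence then holds in total variation. They are
asymptotically independent if and only if $T^{-H}R(1,T)\to0$ and the noise is
not mean-square differentiable. Whenever $T^{-H}R(1,T)\to0$, we find the exact
order of the total variation and Kolmogorov distances to the limit. This extends
and quantifies a theorem of Chen, Gao and Li on seven particular noises, and
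corrects its limit law for two of them.
\end{abstract}
\maketitle

\section{Introduction and main results}\label{sec:intro}

Let $G=\{G_t:t\ge0\}$ be a centered Gaussian process. The non-ergodic Vasicek
model with noise $G$ is the linear equation
\begin{equation}\label{model}
 \mathrm{d}X_t=\theta(\mu+X_t)\dif t+\mathrm{d}G_t,\qquad X_0=0,\qquad
 \theta>0,\ \mu\in\R .
\end{equation}
The problem is to estimate $\theta$, $\mu$ and $\alpha=\theta\mu$ from
$\{X_t:0\le t\le T\}$ when $T$ is large.

For the model in which $\mu=0$ is known, El Machkouri, Es-Sebaiy and Ouknine
\cite{EEO} gave conditions on $G$ under which the least squares estimator of
$\theta$ has a Cauchy limit. Further noises are treated in \cite{AAE,Lu}. With
both parameters unknown, Yu \cite{Yu} found the marginal limit laws for a class
of self-similar noises of index larger than $\frac12$. Es-Sebaiy and Es.Sebaiy
\cite{EE} obtained the joint limit law under five sufficient conditions, which
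they verified for the fractional, sub-fractional and bi-fractional Brownian
motions. The work closest to ours is that of Chen, Gao and Li
\cite[Theorem~1.8]{CGL}. They state a joint limit law for the seven noises of
Example~\ref{ex:seven}, for four of which the normalization $e^{\theta T}$ is
multiplied by a power of $T$. In both \cite{EE} and \cite{CGL} the convergence
is weak, no rate is given, and the limit has independent coordinates. The
Berry--Ess\'een bounds for Vasicek models that we know of, such as
\cite{CC,Dou}, concern the mean-reverting case. For explosive autoregressions in
discrete time, see Anderson \cite{And} and, for dependent innovations,
Blumensaat \cite{Blu}.

Our aim is to decide when a joint limit exists, what it is, and how fast it is
approached, under the following assumption alone.

\begin{hyp}\label{hyp}
$G$ is a centered Gaussian process with continuous paths and $G_0=0$. For some
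$H\in(0,1)$ its covariance satisfies $R(cs,ct)=c^{2H}R(s,t)$ for all $c>0$. The
trivial case $G_t=t^HG_1$ is excluded.
\end{hyp}

\begin{example}\label{ex:seven}
The noises of \cite[Examples~1.1--1.7]{CGL} have the following covariances.
\begin{enumerate}
\item[(E1)] $\frac12|(s+t)^{2H}-s^{2H}-t^{2H}|$, with $H\ne\frac12$.
\item[(E2)] $s^{2H}+t^{2H}-(s^{2H'}+t^{2H'})^K$, with $H',K\in(0,1)$ and $H=H'K$.
\item[(E3)] $\frac12[(s+t)^{2H}-\max(s,t)^{2H}]$, with $H\le\frac12$.
\item[(E4)] $\Gamma(1-2H)\min(s,t)^{2H}$, with $H<\frac12$.
\item[(E5)] $(s^{2H'}+t^{2H'})^K-\frac12[(s+t)^{2H}+|t-s|^{2H}]$, with
 $H'\in(0,1)$, $K\in(0,2)$ and $H=H'K<1$.
\item[(E6)] $\frac{(a+b)^2}{2(a^2+b^2)}(s^{2H}+t^{2H})
 -\frac{ab}{a^2+b^2}(s+t)^{2H}-\frac12|t-s|^{2H}$, with $(a,b)\neq(0,0)$.
\item[(E7)] $\frac12[\max(s,t)^{2H}-|t-s|^{2H}]$, with $H<\frac12$.
\end{enumerate}
The family (E6) contains the fractional Brownian motion $B^H$. At $H=\frac12$
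the formula in (E7) coincides with that in (E3).
\end{example}

\begin{example}\label{ex:more}
Hypothesis~\ref{hyp} also covers
\begin{enumerate}
\item[(E8)] $G_t=t^{H-\kappa}B^\kappa_t$, with $H,\kappa\in(0,1)$,
\end{enumerate}
whose local regularity is unrelated to $H$. Two further examples are
$B^H_t+t^H\xi_1$ and $t^H(\xi_1\cos\log t+\xi_2\sin\log t)$, where
$\xi_1,\xi_2$ are independent standard normal variables, independent of $B^H$.
\end{example}

We use the least squares estimators of \cite{EE,CGL}:
\begin{equation}\label{LSE}
\begin{gathered}
 \hat\theta_T=\frac{\frac12TX_T^2-X_T\int_0^TX_t\dif t}
 {T\int_0^TX_t^2\dif t-(\int_0^TX_t\dif t)^2},\\
 \hat\alpha_T=\frac{X_T\int_0^TX_t^2\dif t-\frac12X_T^2\int_0^TX_t\dif t}
 {T\int_0^TX_t^2\dif t-(\int_0^TX_t\dif t)^2},\qquad
 \hat\mu_T=\frac{\hat\alpha_T}{\hat\theta_T}.
\end{gathered}
\end{equation}
A quotient with zero denominator is set to $0$. Put
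$\Psi(x)=\E[(G_1-G_x)^2]$ and define positive numbers $\lambda,\tau,s_T$ by
\begin{equation}\label{constants}
 \lambda^2=R(1,1),\qquad
 \tau^2=\lim_{h\downarrow0}\frac{\Psi(1-h)}{h^2},\qquad
 s_T^2=\frac{\theta T}{2}\int_0^1x^{\theta T-1}\Psi(x)\dif x .
\end{equation}
We will see that $\tau$ always exists in $(H\lambda,\infty]$, and that it is
finite exactly when $G$ is mean-square differentiable on $(0,\infty)$. We use
the convention $1/\infty=0$. Let $v_T>0$ be any normalization such that
\begin{equation}\label{norming}
 \sigma_T:=v_TT^Hs_T\longrightarrow\sigma\in(0,\infty).
\end{equation}
One may always take $v_T=(T^Hs_T)^{-1}$. Throughout, $\Xi_T$ denotes either one
of the vectors
\[
 \big(v_Te^{\theta T}(\hat\theta_T-\theta),\ T^{1-H}(\hat\alpha_T-\alpha)\big),
 \qquad
 \big(v_Te^{\theta T}(\hat\theta_T-\theta),\ \theta T^{1-H}(\hat\mu_T-\mu)\big).
\]
Finally, let
\begin{equation}\label{Z}
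 Z=\mu+\theta\int_0^\infty e^{-\theta t}G_t\dif t .
\end{equation}
The distances $\dTV$ and $\dK$ between two laws are the suprema of the
difference of their probabilities over Borel sets and over lower-left quadrants,
respectively.

\begin{theorem}\label{thm:limit}
Assume Hypothesis~\ref{hyp} and \eqref{norming}.
\begin{enumerate}
\item[(i)] $\Xi_T$ converges in law as $T\to\infty$ if and only if
 $\ell=\lim_{T\to\infty}T^{-H}R(1,T)$ exists.
\item[(ii)] In that case $\dTV(\Xi_T,\Xi_\infty)\to0$, where
 $\Xi_\infty=(N_2/N_3,\,N_1)$. Here $(N_1,N_3)$ is Gaussian with
 \[
  N_1\sim\mathcal N(0,\lambda^2),\qquad N_3\sim\mathcal N(\mu,\Var Z),\qquad
  \Cov(N_1,N_3)=\ell\,\theta^{-H}\Gamma(1+H),
 \]
 and, with $N_0$ standard normal and independent of $(N_1,N_3)$,
 \begin{equation}\label{N2}
  N_2=2\theta\sigma\Big(\sqrt{1-H^2\lambda^2/\tau^2}\;N_0
  -\frac{1-H}{\tau}N_1\Big).
 \end{equation}
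\item[(iii)] The coordinates of $\Xi_\infty$ are independent if and only if
 $\ell=0$ and $\tau=\infty$.
\end{enumerate}
\end{theorem}

For the last two processes of Example~\ref{ex:more}, $\ell$ equals $1$ and fails
to exist, respectively. For (E1)--(E8) we have $\ell=0$, and in this case we
can determine the speed of convergence. Write $a_T\asymp b_T$ if $a_T/b_T$
stays between two positive constants for large $T$, and put
\begin{equation}\label{gamma}
 \gamma_j(T)=T^{-H}\int_0^\infty u^je^{-u}R(T,u/\theta)\dif u,\qquad j=0,1 .
\end{equation}

\begin{theorem}\label{thm:rate}
Assume Hypothesis~\ref{hyp}, \eqref{norming} and $\ell=0$. Then
\[
 \dK(\Xi_T,\Xi_\infty)\asymp\dTV(\Xi_T,\Xi_\infty)
 \asymp|\sigma_T-\sigma|+\Delta_T,
\]
where
\[
 \Delta_T=\begin{cases}
 s_T+(Ts_T)^{-1}+|\gamma_0(T)|, & \tau=\infty,\ \mu\ne0,\\[2pt]
 s_T^2+(Ts_T)^{-2}+\gamma_0(T)^2+(Ts_T)^{-1}|\gamma_1(T)|,
   & \tau=\infty,\ \mu=0,\\[2pt]
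 T^{-1}+|\theta Ts_T-\tau|+|\gamma_0(T)|+|\gamma_1(T)|, & \tau<\infty .
 \end{cases}
\]
In particular, the distances are at least of order $T^{-1/2}$ in the first case
and at least of order $T^{-1}$ in the other two.
\end{theorem}

\begin{corollary}\label{cor}
Let $G$ be one of \textup{(E1)--(E8)}, and take $\kappa$, $c_G$ and $r$ from the
table below. Then $\ell=0$, and \eqref{norming} holds with $v_T=T^{\kappa-H}$
and $\sigma^2=\frac12c_G\Gamma(2\kappa+1)\theta^{-2\kappa}$. We have
$\tau^2=c_G$ for \textup{(E1)} and \textup{(E2)}, and $\tau=\infty$ otherwise.
Moreover,
\[
 \dK(\Xi_T,\Xi_\infty)\asymp\dTV(\Xi_T,\Xi_\infty)\asymp T^{-r}.
\]
\begin{center}\upshape\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c|c}
 & $\kappa$ & $c_G$ & $r$ when $\mu\neq0$ & $r$ when $\mu=0$\\ \hline
(E1) & $1$ & $H|2H-1|2^{2H-2}$ & $\min(H,1-H)$ & $\min(H,1-H)$\\
(E2) & $1$ & $2^KK(1-K)(H')^2$ & $H$ & $H$\\
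(E3) & $1/2$ & $H$ & $1/2$ & $1$\\
(E4) & $1/2$ & $2H\Gamma(1-2H)$ & $H$ & $2H$\\
(E5) & $H$ & $1$ & $\min(H,1-H,2H'-H)$ & $2\min(H,1-H,2H'-H)$\\
(E6) & $H$ & $1$ & $\min(H,1-H)$ & $2\min(H,1-H)$\\
(E7) & $H$ & $1$ & $\min(H,1-2H)$ & $\min(2H,1-2H)$\\
(E8) & $\kappa$ & $1$ & $\min(\kappa,1-\kappa)$ & $2\min(\kappa,1-\kappa)$
\end{tabular}
\end{center}
\end{corollary}

The theorems rest on an approximation with exponentially small error, for which
self-similarity is not needed. For $\theta T>2$ put
\begin{equation}\label{AB}
 \zeta_T=G_T-\theta\int_0^Te^{-\theta(T-t)}G_t\dif t,\qquad
 A_T=\frac{\theta T\zeta_T-G_T}{\theta T-2},\qquad B_T=G_T-2A_T .
\end{equation}

\begin{proposition}\label{prop:approx}
Let $G$ be any centered Gaussian process with continuous paths and $G_0=0$.
Suppose that, for some $k>0$, we have $\E[G_t^2]\le k(1+t)^k$ for all $t$, and
the covariance matrix of $(A_T,B_T,Z)$ has smallest eigenvalue at least $T^{-k}$
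for large $T$. Then there is a constant $C$ such that, for large $T$,
\[
 \dTV\Big(\big(e^{\theta T}(\hat\theta_T-\theta),\,T(\hat\alpha_T-\alpha)\big),\
 \big(2\theta A_T/Z,\,B_T\big)\Big)\le T^Ce^{-\theta T}.
\]
The same holds with $\theta T(\hat\mu_T-\mu)$ in place of
$T(\hat\alpha_T-\alpha)$.
\end{proposition}

\begin{remark}\label{rem:correction}
The normalizations in Corollary~\ref{cor} are those of \cite[Theorem~1.8]{CGL}.
For (E3)--(E7) we recover the limit stated there, except that the value of
$\lambda^2$ for (E3) should read $(2^{2H}-1)/2$. For (E1) and (E2) it is
asserted there that $N_1,N_2,N_3$ are independent and that $\Var N_2=4\tau^2$.
However, $\sigma=\tau/\theta$ in these cases, so \eqref{N2} gives
\[
 \Cov(N_1,N_2)=-2(1-H)\lambda^2\neq0,\qquad
 \Var N_2=4\tau^2+4(1-2H)\lambda^2 .
\]
The discrepancy comes from the extension of \cite{EE} to normalizations
$T^\beta e^{\theta T}$ with $\beta>0$, which is used without proof in
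\cite[Theorem~2.1 and Remark~2.2]{CGL}. For a differentiable noise,
$\theta T\zeta_T$ and $G_T$ have the same order and remain correlated, so the
term $G_T$ in $A_T$ cannot be dropped.
\end{remark}

Section~\ref{sec:prelim} recalls the spectral representation of $G$.
Proposition~\ref{prop:approx} is proved in Section~\ref{sec:approx}, and the two
theorems and the corollary in Section~\ref{sec:main}. Constants $C$ do not
depend on $T$ and may change at each occurrence.

\section{Preliminary}\label{sec:prelim}

Assume Hypothesis~\ref{hyp}. The Lamperti transform $e^{-Hu}G_{e^u}$,
$u\in\R$, is stationary \cite{Lam} and has a continuous covariance. By Bochner's
theorem there is a symmetric measure $F$ on $\R$, of mass $\lambda^2$, such that
\begin{equation}\label{spectral}
 R(s,t)=\int_\R s^z\,\overline{t^z}\,F(\mathrm{d}y),\qquad z=H+iy,\quad s,t>0 .
\end{equation}
Thus $G_t\mapsto t^z$ extends to a linear isometry from the Gaussian space of
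$G$ into $L^2(F)$. Since $G_t=t^HG_1$ is excluded, $F(\R\setminus\{0\})>0$.

We have $\Psi(x)=\int|1-x^z|^2\dif F$, and $|1-x^z|\le|z||\log x|$ for
$0<x\le1$. Hence
\begin{equation}\label{tau}
 \tau^2=\int|z|^2\dif F\in(H^2\lambda^2,\infty],
\end{equation}
by dominated convergence if the integral is finite and by Fatou's lemma if it is
not. In the same way, the difference quotients of $t\mapsto t^z$ converge in
$L^2(F)$ if and only if $\tau<\infty$.

The image of $Z-\mu$ under the isometry is $\chi(z)=\theta^{-z}\Gamma(1+z)$.
This function has no zeros, so $\Var Z=\int|\chi|^2\dif F>0$. Also
$|z|^2|\chi(z)|\le\theta^{-H}|\Gamma(3+z)|$ is bounded. By Fubini's theorem,
\begin{equation}\label{fourier}
\begin{gathered}
 T^{-H}R(1,T)=\int T^{iy}\dif F,\qquad
 \gamma_0(T)=T^{-H}\Cov(G_T,Z)=\int T^{iy}\,\overline{\chi}\dif F,\\
 \gamma_1(T)=\int T^{iy}(1+\bar z)\,\overline{\chi}\dif F .
\end{gathered}
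\end{equation}
In particular, $\gamma_0$ and $\gamma_1$ are bounded and continuous.

\subsection{Limits of Fourier transforms}
The argument for the next lemma is classical in the theory of Rajchman measures;
see \cite{Lyo}.

\begin{lemma}\label{lem:fourier}
The limit $\ell$ exists if and only if $\gamma_0(T)$ converges. In that case
$\ell=F(\{0\})<\lambda^2$ and $\gamma_j(T)\to\ell\,\theta^{-H}\Gamma(1+j+H)$ for
$j=0,1$.
\end{lemma}

\begin{proof}
Let $\nu$ be a finite complex measure on $\R$ such that $\int e^{ity}\dif\nu$
converges as $t\to+\infty$. Taking Ces\`aro means shows that the limit is
$\nu(\{0\})$. Consequently
\[
 \int e^{ity}f(y)\dif\nu\longrightarrow f(0)\nu(\{0\})
\]
for $f(y)=e^{iay}$, $a\in\R$. These functions span a dense subspace of
$L^1(|\nu|)$, by the uniqueness theorem for Fourier transforms. So the
convergence holds for all $f\in L^1(|\nu|)$. If $\ell$ exists, apply this to
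$\nu=F$ with $f=\overline\chi$ and with $f=(1+\bar z)\overline\chi$. If
$\gamma_0$ converges, apply it to $\nu=\overline\chi F$ with
$f=1/\overline\chi$.
\end{proof}

\section{Proof of Proposition~\ref{prop:approx}}\label{sec:approx}

Subsection~\ref{sub:lemmas} states a pathwise expansion of the estimators and a
change of variables bound. We combine them in Subsection~\ref{sub:proof} and
prove them in Subsection~\ref{sub:lemmaproofs}.

\subsection{Two lemmas}\label{sub:lemmas}
For a continuous function $g:[0,\infty)\to\CC$ with $g(0)=0$, put
\[
 \|g\|_T=|g(T)|+\Big(\int_0^T|g(t)|^2\dif t\Big)^{1/2}
 +\int_T^\infty e^{-\theta(t-T)}|g(t)|\dif t .
\]
If $\|g\|_T<\infty$, then \eqref{model} in integral form, \eqref{LSE},
\eqref{Z} and \eqref{AB} make sense with $g$ in place of $G$; no complex
conjugates are inserted. We allow complex paths so that derivatives of the
remainder can be bounded by Cauchy's inequality.

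\begin{lemma}\label{lem:path}
There is $C_0=C_0(\theta,\mu)\ge1$ with the following property. Suppose that
$T\ge\max(1,4/\theta)$, $1+\|g\|_T\le M<\infty$, $Z\ne0$ and
\[
 \varepsilon:=M^2e^{-\theta T}/|Z|\le1/C_0 .
\]
Then no denominator in \eqref{LSE} vanishes, and
\[
 |Ze^{\theta T}(\hat\theta_T-\theta)-2\theta A_T|
 +|T(\hat\alpha_T-\alpha)-B_T|+|\theta T(\hat\mu_T-\mu)-B_T|
 \le C_0T\varepsilon .
\]
\end{lemma}

This sharpens the decomposition in \cite[Lemma~3.1]{EE}. The representation of
the error as a quotient of a backward and a forward average of the noise goes
back to \cite{And}.

\begin{lemma}\label{lem:change}
Let $\eta$ be standard normal in $\R^2$ and let $L\ge1$. Let $\rho:\R^2\to\R^2$
be a Borel map that is $C^1$ on $\mathcal B=\{|x|<L\}$, with $|\rho|\le\delta$
and $\|\nabla\rho\|_{\mathrm{op}}\le\delta$ on $\mathcal B$. Then
\[
 \dTV(\eta+\rho(\eta),\eta)\le4L\delta+e^{-L^2/2}.
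\]
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:approx}}\label{sub:proof}
We condition on all but two Gaussian coordinates, as in the stratification
method of \cite{DLS}. Let $V$ denote the functional
$(Ze^{\theta T}(\hat\theta_T-\theta),\,T(\hat\alpha_T-\alpha))$ of the noise
path. The proof for $\hat\mu_T$ is identical.

Step 1. Gaussian regression on $Z$ gives
\[
 (2\theta A_T,B_T)=m_T(Z)+J_T\eta .
\]
Here $m_T$ is affine, $J_T$ is the square root of the conditional covariance
matrix, and $\eta$ is a standard normal vector that is jointly Gaussian with $G$
and independent of $Z$. The smallest eigenvalue of a Schur complement is at
least that of the full matrix, so $\|J_T^{-1}\|\le CT^{k/2}$.

Put $h(t)=\E[G_t\eta]\in\R^2$ and $G^\perp_t=G_t-h(t)\cdot\eta$. Then $G^\perp$
is continuous and independent of $\eta$, and
\begin{equation}\label{pyth}
 \E[(G^\perp_t)^2]+|h(t)|^2=\E[G_t^2]\le k(1+t)^k .
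\end{equation}
For $x\in\CC^2$ let $g_x=G^\perp+h\cdot x$, so that $g_\eta=G$. If $\mathcal L$
is one of the linear functionals $Z-\mu$, $A_T$, $B_T$, Fubini's theorem gives
$\mathcal L(g_x)=\mathcal L(G)+\E[\mathcal L(G)\eta]\cdot(x-\eta)$. Therefore
\[
 Z(g_x)=Z,\qquad (2\theta A_T,B_T)(g_x)=m_T(Z)+J_Tx .
\]
In particular, $Z$ is a function of $G^\perp$. Define
\[
 \rho(x)=J_T^{-1}\big(V(g_x)-m_T(Z)\big)-x .
\]
The map $\rho$ depends on $G^\perp$ only, and
$V(G)=m_T(Z)+J_T(\eta+\rho(\eta))$.

Step 2. Let $M=1+\|G^\perp\|_T+(T+1)(\|h_1\|_T+\|h_2\|_T)$ and
$\varepsilon=M^2e^{-\theta T}/|Z|$. On the event $\{\varepsilon\le1/C_0\}$,
Lemma~\ref{lem:path} applies to $g_x$ for all $x\in\CC^2$ with $|x|\le T+1$. The
quantities $X_T$, $\int_0^TX_t\dif t$ and $\int_0^TX_t^2\dif t$ are polynomials
in $x$. Hence $\rho$ is holomorphic on this ball, where it is bounded by
$CT^{1+k/2}\varepsilon$. By Cauchy's inequality, $\nabla\rho$ satisfies a bound
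of the same form on $\{x\in\R^2:|x|<T\}$.

Apply Lemma~\ref{lem:change} with $L=T$, conditionally on $G^\perp$, and use the
trivial bound $1$ when $\varepsilon>1/C_0$. This gives
\begin{equation}\label{condTV}
 \dTV\big((Z,V(G)),\,(Z,2\theta A_T,B_T)\big)
 \le\E\min\big(1,CT^{2+k/2}\varepsilon\big)+e^{-T^2/2}.
\end{equation}

Step 3. By \eqref{pyth} and Minkowski's inequality,
$(\E M^p)^{1/p}\le C\sqrt p\,T^C$ for all $p\ge2$. Markov's inequality with
$p=\theta T$ then gives a constant $C_1$ such that
$\PP(M>T^{C_1})\le e^{-\theta T}$ for large $T$. The eigenvalue assumption
implies $\Var Z>0$, so $Z$ has a bounded density. Hence
\[
 \E\min(1,u/|Z|)\le Cu(1+|\log u|),\qquad 0<u<1 .
\]
It follows that the right side of \eqref{condTV} is at most $T^Ce^{-\theta T}$
for large $T$. The map $(a,b,c)\mapsto(b/a,c)$ does not increase $\dTV$, and the
proposition follows. \qed

\subsection{Proofs of Lemmas~\ref{lem:path} and \ref{lem:change}}
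\label{sub:lemmaproofs}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
The implied constants depend only on $\theta$ and $\mu$, and unmarked integrals
are over $[0,T]$. Put
\[
 W_t=\theta\int_t^\infty e^{-\theta(s-t)}g(s)\dif s,\qquad U_t=W_t-g(t),\qquad
 Y_t=\mu+X_t,\qquad \Lambda=Ze^{\theta T}.
\]
Then $W'=\theta U$ and $Z=\mu+W_0$. So $Ze^{\theta t}-U_t$ solves
$Y_t=\mu+\theta\int_0^tY_s\dif s+g(t)$, and by uniqueness
\begin{equation}\label{Y}
 Y_t=Ze^{\theta t}-U_t .
\end{equation}
For $t\le T$ we have
$W_t=\theta\int_t^Te^{-\theta(s-t)}g(s)\dif s+e^{-\theta(T-t)}W_T$. The
Cauchy--Schwarz and Young inequalities therefore give
\[
 |Z|+|W_0|+|U_T|+\|U\|_{L^2[0,T]}+|A_T|+|B_T|\le CM .
\]
Note also that $M/|\Lambda|\le M^2/|\Lambda|=\varepsilon\le1$.

Integrating $(e^{\theta t}W_t)'=e^{\theta t}(2\theta U_t+\theta g(t))$ gives
\[
 2\theta\int e^{-\theta(T-t)}U_t\dif t-U_T=\zeta_T-e^{-\theta T}W_0 .
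\]
From this identity and \eqref{Y} we obtain
\begin{align}
 \theta\int Y_t\dif t&=Y_T-\mu-g(T)=\Lambda+O(M),\label{Y1}\\
 \int Y_t^2\dif t&=\frac{\Lambda^2-Z^2}{2\theta}
  -2\Lambda\int e^{-\theta(T-t)}U_t\dif t+\int U_t^2\dif t
  =\frac{\Lambda^2}{2\theta}+O(|\Lambda|M),\label{Y2}\\
 \frac12Y_T^2-\theta\int Y_t^2\dif t&=\Lambda\zeta_T+O(M^2).\label{Y3}
\end{align}
Let $\bar Y=T^{-1}\int Y_t\dif t$ and $D=\int Y_t^2\dif t-T\bar Y^2$. The common
denominator of $\hat\theta_T$ and $\hat\alpha_T$ equals $TD$. By \eqref{Y1},
\eqref{Y2} and $\theta T\ge4$,
\[
 D=\frac{\Lambda^2}{2\theta}\Big(1-\frac2{\theta T}\Big)
 \big(1+O(M/|\Lambda|)\big),
\]
which is nonzero if $C_0$ is large. Substituting $X=Y-\mu$ in \eqref{LSE} gives
$D\hat\theta_T=\frac12(Y_T^2-\mu^2)-\bar Y(Y_T-\mu)$. Hence, by \eqref{Y1} and
\eqref{Y3},
\[
 D(\hat\theta_T-\theta)
 =\frac12(Y_T^2-\mu^2)-\theta\int Y_t^2\dif t-\bar Yg(T)
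 =\Lambda\Big(\zeta_T-\frac{g(T)}{\theta T}\Big)+O(M^2).
\]
Dividing by $D$, we get
\[
 \Lambda(\hat\theta_T-\theta)=2\theta A_T+O(\varepsilon).
\]
In particular $\hat\theta_T-\theta=O(M/|\Lambda|)$, so
$|\hat\theta_T|\ge\theta/2$ if $C_0$ is large.

Next, \eqref{LSE} gives $T\hat\alpha_T=X_T-\hat\theta_T\int X_t\dif t$, while
$X_T=\alpha T+\theta\int X_t\dif t+g(T)$. Using \eqref{Y1} again,
\begin{align*}
 T\hat\theta_T(\hat\mu_T-\mu)
  &=g(T)-(\hat\theta_T-\theta)\int Y_t\dif t=B_T+O(\varepsilon),\\
 T(\hat\alpha_T-\alpha)
  &=T\hat\theta_T(\hat\mu_T-\mu)+T\mu(\hat\theta_T-\theta)
   =B_T+O(T\varepsilon).
\end{align*}
Multiplying the first line by $\theta/\hat\theta_T=1+O(M/|\Lambda|)$ completes
the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
We may assume $\delta\le\frac14$. The map $\Phi(x)=x+\rho(x)$ is then injective
on the convex set $\mathcal B$. Let $\phi$ be the density of $\eta$. For
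$x\in\mathcal B$,
\[
 \phi(\Phi(x))\,|\det\nabla\Phi(x)|
 \ge e^{-L\delta-\delta^2/2}(1-\delta)^2\phi(x)\ge(1-4L\delta)\phi(x).
\]
For any Borel set $E$, a change of variables gives
\[
 \PP(\eta\in E)\ge(1-4L\delta)\,\PP(\eta\in\mathcal B,\ \Phi(\eta)\in E)
 \ge\PP(\Phi(\eta)\in E)-e^{-L^2/2}-4L\delta .
\]
The opposite bound follows by passing to the complement of $E$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:limit} and \ref{thm:rate}}\label{sec:main}

Assume Hypothesis~\ref{hyp} and \eqref{norming}. Write $n=\theta T$ and
$u_T=1/(ns_T)$.

\begin{lemma}\label{lem:zeta}
As $T\to\infty$, we have $s_T\to0$ and $u_T\to1/\tau$. Moreover,
\begin{align}
 T^{-2H}\E[\zeta_T^2]&=s_T^2\big(1+O(1/n)\big),\label{zz}\\
 T^{-2H}\E[\zeta_TG_T]&=s_T^2+H\lambda^2/n+O(s_T/n),\label{zG}\\
 T^{-H}\Cov(A_T,Z)&=\big(2H\gamma_0(T)-\gamma_1(T)\big)/n+O(n^{-2}).\label{AZ}
\end{align}
\end{lemma}

\begin{proof}
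Integration by parts shows that the image of $\zeta_T$ in $L^2(F)$ is
$T^zzI_n(z)$, where $I_n(z)=\int_0^1e^{-n(1-x)}x^{z-1}\dif x$. Integrating the
derivative of $e^{-n(1-x)}x^z$ over $[0,1]$ gives
\[
 (n+z)I_n(z)=1+n\int_0^1(1-x)e^{-n(1-x)}x^{z-1}\dif x .
\]
Since $|x^{z-1}|=x^{H-1}$, splitting the integral at $x=\frac12$ shows that the
last term is $O(1/n)$. Therefore
\begin{equation}\label{kernel}
 zI_n(z)=\frac{z}{n+z}\big(1+O(1/n)\big)\qquad\text{uniformly in }y\in\R .
\end{equation}

Put $\tilde s^2=\int|z|^2|n+z|^{-2}\dif F$. Since $|n+z|^2=n(n+2H)+|z|^2$,
\[
 \frac n2\int_0^1x^{n-1}|1-x^z|^2\dif x
 =\frac n2\Big(\frac1n+\frac1{n+2H}-\frac{2(n+H)}{|n+z|^2}\Big)
 =\frac{n+H}{n+2H}\,\frac{|z|^2}{|n+z|^2}.
\]
Hence $s_T^2=\frac{n+H}{n+2H}\tilde s^2$. Dominated convergence gives
$\tilde s\to0$, and monotone convergence together with \eqref{tau} gives
$n\tilde s\to\tau$. This proves the two limits. In particular,
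\begin{equation}\label{lower}
 1/n=O(s_T).
\end{equation}

Now \eqref{zz} follows from \eqref{kernel}. For \eqref{zG}, observe that
\[
 \operatorname{Re}\frac z{n+z}=\frac{nH+|z|^2}{|n+z|^2}
 =\frac{n+H}{n+2H}\,\frac{|z|^2}{|n+z|^2}+\frac H{n+2H}.
\]
The $F$-integral of this function is $s_T^2+H\lambda^2/n+O(n^{-2})$. By the
Cauchy--Schwarz inequality, the error term in \eqref{kernel} contributes
$O(s_T/n)$. In view of \eqref{lower}, this proves \eqref{zG}.

Finally, \eqref{kernel} and $|z|\ge H$ give $zI_n(z)=z/n+O(|z|^2n^{-2})$. So the
image of $A_T$ is $T^z\big((z-1)/n+O(|z|^2n^{-2})\big)$. Since
$z-1=2H-(1+\bar z)$ and $|z|^2|\chi|$ is bounded, \eqref{AZ} follows from
\eqref{fourier}.
\end{proof}

Let $\Sigma(T)$ be the covariance matrix of the Gaussian vector
\[
 \mathbf Y_T=(T^{-H}B_T,\ 2\theta v_TA_T,\ Z),
\]
whose mean is $(0,0,\mu)$. Put $\pi(x_1,x_2,x_3)=(x_2/x_3,\,x_1)$.

\begin{proposition}\label{prop:cov}
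We have $\Sigma_{33}(T)=\Var Z$ and
\begin{align*}
 \Sigma_{11}(T)&=\lambda^2+4(1-H)\lambda^2/n+o(1/n),\\
 \Sigma_{12}(T)&=-2\theta\sigma_T\big(s_T+(1-H)\lambda^2u_T\big)+O(1/n),\\
 \Sigma_{22}(T)&=4\theta^2\sigma_T^2\big(1+(1-2H)\lambda^2u_T^2\big)+O(1/n),\\
 \Sigma_{13}(T)&=\gamma_0(T)+O(1/n),\\
 \Sigma_{23}(T)&=2\theta\sigma_Tu_T\big(2H\gamma_0(T)-\gamma_1(T)\big)+O(1/n).
\end{align*}
\end{proposition}

\begin{proof}
Recall that $A_T=\frac n{n-2}(\zeta_T-G_T/n)$ and $\E[G_T^2]=\lambda^2T^{2H}$.
By \eqref{zz}, \eqref{zG} and \eqref{lower},
\begin{align*}
 T^{-2H}\E[A_TG_T]&=s_T^2-(1-H)\lambda^2/n+O(s_T/n),\\
 T^{-2H}\E[A_T^2]&=s_T^2+(1-2H)\lambda^2/n^2+O(s_T^2/n).
\end{align*}
The second expression is also $s_T^2+O(s_T/n)$. Since $B_T=G_T-2A_T$, it follows
that
\begin{align*}
 T^{-2H}\E[A_TB_T]&=-s_T^2-(1-H)\lambda^2/n+O(s_T/n),\\
 T^{-2H}\E[B_T^2]&=\lambda^2+4(1-H)\lambda^2/n+O(s_T/n).
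\end{align*}
It remains to use $v_T=\sigma_TT^{-H}/s_T$, together with \eqref{fourier} and
\eqref{AZ} for the last two entries.
\end{proof}

The map $\pi$ discards one dimension, so a perturbation of the covariance need
not be visible to first order in the image law. The next proposition measures
its effect. For a positive definite matrix $S$, let $P_S$ be the image of
$\mathcal N((0,0,\mu),S)$ under $\pi$. We write $\He_k$ for the Hermite
polynomials, so that $\He_1(x)=x$ and $\He_2(x)=x^2-1$.

\begin{proposition}\label{prop:perturb}
Let $\Sigma$ be a positive definite $3\times3$ matrix with
$\Sigma_{13}=\Sigma_{23}=0$. Put $j=2$ if $\mu=\Sigma_{12}=0$, and $j=1$
otherwise. For a symmetric matrix $Q=(q_{ik})$ with $q_{33}=0$, put
\[
 [Q]=|q_{11}|+|q_{22}|+|q_{23}|+|q_{12}|^j+|q_{13}|^j .
\]
There is $C=C(\Sigma,\mu)$ such that, for all such $Q$ close enough to $0$,
\[
 C^{-1}[Q]\le\dK(P_{\Sigma+Q},P_\Sigma)\le\dTV(P_{\Sigma+Q},P_\Sigma)\le C[Q].
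\]
\end{proposition}

\begin{proof}
Step 1: reduction. Multiplying the three coordinates by positive constants
changes neither distance. So we may write the Gaussian vector as
$(\xi_1,\,b\xi_1+\xi_2,\,m+\xi_3)$, where $\xi$ is standard normal when $Q=0$.
Here $b=0$ if and only if $\Sigma_{12}=0$, and $m=0$ if and only if $\mu=0$.

For general $Q$, the vector $\xi$ has covariance $I+Q'$. The map $Q\mapsto Q'$
is a linear bijection of the symmetric matrices with zero $(3,3)$ entry, and
when $b=0$ it multiplies each entry by a positive constant. Thus $[Q']$ and
$[Q]$ are comparable, and we rename $Q'$ as $Q$. We have to compare the laws of
\[
 (w,\xi_1),\qquad w=\frac{b\xi_1+\xi_2}{m+\xi_3}.
\]

Let $\phi_S$ be the centered normal density with covariance $S$, let
$\phi=\phi_I$, and let $\mathcal D=\frac12\sum_{i,k}q_{ik}\partial_i\partial_k$.
The heat equation $\partial_t\phi_{I+tQ}=\mathcal D\phi_{I+tQ}$ and Taylor's
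formula give
\begin{equation}\label{taylor}
 \phi_{I+Q}=\phi+\mathcal D\phi+\tfrac12\mathcal D^2\phi+O(\|Q\|^3)
 \quad\text{in }L^1(\R^3).
\end{equation}
Here $\mathcal D\phi=p_Q\phi$, where
\[
 p_Q(x)=\tfrac12q_{11}\He_2(x_1)+\tfrac12q_{22}\He_2(x_2)
 +q_{12}x_1x_2+q_{13}x_1x_3+q_{23}x_2x_3 .
\]
For a polynomial $p$, let $\nu_p$ be the image of the signed measure $p\phi$
under $\xi\mapsto(w,\xi_1)$. The suprema that define $\dK$ and $\dTV$ are norms
on finite signed measures, and both norms of the image of a density are bounded
by its $L^1$ norm. In the rest of the proof, $\xi$ is standard normal.

Step 2: the case $(b,m)\neq(0,0)$. By \eqref{taylor}, the difference of the two
laws is $\nu_{p_Q}+O(\|Q\|^2)$. All norms on a finite-dimensional space are
equivalent, so it suffices to show that $\nu_{p_Q}=0$ implies $Q=0$.

Define the smooth functions $L(u)=\E\log|u+\xi_2|$ and $S(u)=\E\sgn(u+\xi_2)$.
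Inserting a factor $\He_k(\xi_2)$ in either expectation produces the $k$th
derivative. We have $S'>0$ and $S(0)=0$. Also
\[
 L'(u)=\frac1{\sqrt{2\pi}}\int_0^\infty te^{-t^2/2}
 \log\Big|\frac{u+t}{u-t}\Big|\dif t,\qquad
 L''(0)=\E[(\xi_2^2-1)\log|\xi_2|]>0 .
\]
In particular, $L'(u)=0$ if and only if $u=0$.

Suppose $\nu_{p_Q}=0$, and let $\psi$ be $1$, $\log|\cdot|$ or $\sgn$. Then
$\E[p_Q(\xi)\psi(w)\mid\xi_1=x]=0$ for almost every $x$, and by continuity for
every $x$. The choice $\psi=1$ gives $q_{11}=0$. The other two choices then give
\begin{align}
 \tfrac12q_{22}L''(bx)+q_{12}xL'(bx)-q_{13}xL'(m)&=0,\label{testlog}\\
 q_{23}S'(bx)S'(m)+q_{12}xS'(bx)S(m)+q_{13}xS(bx)S'(m)&=0.\label{testsgn}
\end{align}
Setting $x=0$ yields $q_{22}=q_{23}=0$. Dividing by $x$ and letting $x\to0$
yields $q_{13}L'(m)=q_{12}S(m)=0$. What remains of \eqref{testlog} and
\eqref{testsgn} at $x=1$ is $q_{12}L'(b)=q_{13}S(b)=0$. Since $m\ne0$ or
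$b\neq0$, we conclude that $q_{12}=q_{13}=0$.

Step 3: the case $b=m=0$. Now $q_{12},q_{13}=O([Q]^{1/2})$, and the other
entries are $O([Q])$. So \eqref{taylor} becomes
$\phi_{I+Q}=(1+p_Q+p^*_Q)\phi+O([Q]^{3/2})$, where
\[
 p_Q^*(x)=\tfrac12\He_2(x_1)\big(q_{12}^2\He_2(x_2)+2q_{12}q_{13}x_2x_3
 +q_{13}^2\He_2(x_3)\big).
\]
Polar coordinates for $(\xi_2,\xi_3)$ show that
$\E[\xi_2\mid w]=\E[\xi_3\mid w]=0$ and
\begin{gather*}
 \E[\He_2(\xi_2)\mid w]=-\E[\He_2(\xi_3)\mid w]=\frac{w^2-1}{w^2+1}=:f_1(w),\\
 \E[\xi_2\xi_3\mid w]=\frac{2w}{w^2+1}=:f_2(w).
\end{gather*}
Hence the density of $\nu_{p_Q+p_Q^*}$ with respect to the law of $(w,\xi_1)$,
at the point $(w,x)$, is
\[
 \tfrac12q_{11}\He_2(x)+\tfrac12q_{22}f_1(w)+q_{23}f_2(w)
 +\tfrac12\He_2(x)\big((q_{12}^2-q_{13}^2)f_1(w)+2q_{12}q_{13}f_2(w)\big).
\]
The five functions $\He_2(x)$, $f_1(w)$, $f_2(w)$, $\He_2(x)f_1(w)$,
$\He_2(x)f_2(w)$ are linearly independent. Moreover,
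\[
 (q_{12}^2-q_{13}^2)^2+(2q_{12}q_{13})^2=(q_{12}^2+q_{13}^2)^2,
\]
so the vector of coefficients has norm comparable to $[Q]$. Both norms of
$\nu_{p_Q+p_Q^*}$ are therefore comparable to $[Q]$, and the remainder
$O([Q]^{3/2})$ is negligible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Step 1: part (ii) and sufficiency in (i). Suppose that $\ell$ exists. By
Lemmas~\ref{lem:fourier} and \ref{lem:zeta} and Proposition~\ref{prop:cov},
$\Sigma(T)$ converges to the matrix $\Sigma$ with entries
\begin{gather*}
 \Sigma_{11}=\lambda^2,\qquad \Sigma_{13}=\ell\,\theta^{-H}\Gamma(1+H),\qquad
 \Sigma_{33}=\Var Z,\\
 \Sigma_{22}=4\theta^2\sigma^2\Big(1+\frac{(1-2H)\lambda^2}{\tau^2}\Big),\qquad
 \Sigma_{2i}=-\frac{2\theta\sigma(1-H)}{\tau}\,\Sigma_{1i}\quad(i=1,3).
\end{gather*}
This is the covariance matrix of $(N_1,N_2,N_3)$. It is positive definite.
Indeed, the coefficient of $N_0$ in \eqref{N2} is positive by \eqref{tau}, and
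$\ell=F(\{0\})<\lambda^2$ gives
\[
 \Sigma_{13}^2=\ell^2\chi(H)^2\le\ell\Var Z<\lambda^2\Var Z .
\]
Both $v_T$ and $1/v_T$ grow at most polynomially, by \eqref{norming},
\eqref{lower} and $s_T\to0$. So Proposition~\ref{prop:approx} applies and yields
\begin{equation}\label{reduction}
 \dTV\big(\Xi_T,\pi(\mathbf Y_T)\big)\le T^Ce^{-\theta T}
 \quad\text{for large }T .
\end{equation}
By Scheff\'e's lemma, $\mathbf Y_T\to(N_1,N_2,N_3)$ in total variation. Hence
$\dTV(\Xi_T,\Xi_\infty)\to0$.

Step 2: necessity in (i). Suppose that $\Xi_T$ converges in law. Take $g=G$ and
$M=1+\|G\|_T$ in Lemma~\ref{lem:path}. Since $\E M$ and $v_T$ grow at most
polynomially and $Z\ne0$ almost surely, $\Xi_T-\pi(\mathbf Y_T)\to0$ in
probability.

Let $\gamma$ be a cluster point of $\gamma_0(T)$ as $T\to\infty$. By
Proposition~\ref{prop:cov}, along some sequence $\mathbf Y_T$ converges in law
to a Gaussian vector $(N_1',N_2',N_3')$ with $\Cov(N_1',N_3')=\gamma$. The laws
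of $(N_1',N_2')$ and of $N_3'$ are nondegenerate and do not depend on $\gamma$.
Nor does the law of $(N_2'/N_3',N_1')$, because it is the limit law of $\Xi_T$.

Let $\tilde N=(N_3'-\mu)/\sqrt{\Var Z}$. The variable $\log|N_3'|$ is a
nonconstant square integrable function of $\tilde N$. Hence there is $k\ge1$,
not depending on $\gamma$, such that $c_k:=\E[\He_k(\tilde N)\log|N_3'|]\neq0$.
By Mehler's formula,
\[
 \E\big[\He_k(N_1'/\lambda)\log|N_2'/N_3'|\big]
 =\E\big[\He_k(N_1'/\lambda)\log|N_2'|\big]
 -c_k\Big(\frac{\gamma}{\lambda\sqrt{\Var Z}}\Big)^k .
\]
Thus $\gamma^k$ is the same for all cluster points, and there are at most two of
them. The cluster set of a bounded continuous function at infinity is an
interval, so $\gamma_0(T)$ converges. By Lemma~\ref{lem:fourier}, $\ell$ exists.

Step 3: part (iii). Write $N_2=a_2N_1+\hat N_2$ and $N_3=a_3N_1+\hat N_3$, with
$(\hat N_2,\hat N_3)$ independent of $N_1$. Then $a_2=0$ if and only if
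$\tau=\infty$, and $a_3=0$ if and only if $\ell=0$. If both vanish, $N_2/N_3$ is
independent of $N_1$.

Conversely, suppose that $N_2/N_3$ is independent of $N_1$. Then
$(a_2x+\hat N_2)/(a_3x+\hat N_3)$ has the law of $N_2/N_3$ for almost every $x$.
If $(a_2,a_3)\neq(0,0)$, the modulus of this quotient tends almost surely to the
constant $|a_2/a_3|\in[0,\infty]$ as $x\to\infty$. This is impossible, since
$N_2/N_3$ is finite and has no atoms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Since $\ell=0$, the limit matrix $\Sigma$ satisfies the assumptions of
Proposition~\ref{prop:perturb}. Put $Q=\Sigma(T)-\Sigma$. Then $q_{33}=0$ and
$Q\to0$. By Proposition~\ref{prop:cov},
\[
 [Q]\ge|q_{11}|\asymp T^{-1}.
\]
The error in \eqref{reduction} is therefore negligible, and both distances
between $\Xi_T$ and $\Xi_\infty$ have order $[Q]$. The same lower bound shows
that the $O(1/n)$ terms in Proposition~\ref{prop:cov} do not affect the order of
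$[Q]$. It remains to compute this order.

Suppose that $\tau=\infty$, so that $\Sigma_{12}=0$. Put $\epsilon_T=s_T+u_T$.
Then $\epsilon_T\to0$ and $\epsilon_T^2\ge4/n$. The two main terms of
$\Sigma_{12}(T)$ have the same sign, so Proposition~\ref{prop:cov} gives
\begin{gather*}
 |q_{12}|\asymp\epsilon_T,\qquad q_{11}=O(\epsilon_T^2),\qquad
 q_{22}=4\theta^2(\sigma_T^2-\sigma^2)+O(\epsilon_T^2),\\
 q_{13}=\gamma_0+O(\epsilon_T^2),\qquad
 q_{23}=-2\theta\sigma_Tu_T\gamma_1+O(\epsilon_T^2+\gamma_0^2).
\end{gather*}
If $\mu\ne0$, then $j=1$. Since $q_{23}=O(\epsilon_T)$, we get
$[Q]\asymp|\sigma_T-\sigma|+\epsilon_T+|\gamma_0|$. If $\mu=0$, then $j=2$ and
$[Q]\asymp|\sigma_T-\sigma|+\epsilon_T^2+\gamma_0^2+u_T|\gamma_1|$. These are
the first two cases, and $\epsilon_T^2\ge4/n$ gives the stated lower bounds.

Suppose that $\tau<\infty$. Then $\Sigma_{12}\neq0$ and $j=1$. With
$\omega_T=\sigma_Tu_T-\sigma/\tau$, and since $s_T=O(1/n)$,
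\[
 q_{12}=-2\theta(1-H)\lambda^2\omega_T+O(1/n),\qquad
 q_{22}=4\theta^2(\sigma_T^2-\sigma^2)+O(|\omega_T|+1/n).
\]
As $\sigma_T$ and $u_T$ have finite positive limits,
\begin{align*}
 |q_{11}|+|q_{12}|+|q_{22}|
 &\asymp T^{-1}+|\sigma_T-\sigma|+|\omega_T|
 \asymp T^{-1}+|\sigma_T-\sigma|+|ns_T-\tau|,\\
 |q_{11}|+|q_{13}|+|q_{23}|&\asymp T^{-1}+|\gamma_0|+|\gamma_1| .
\end{align*}
Adding these two relations gives the third case.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Step 1: behavior near the diagonal. A summand of $R$ that is symmetric and smooth
near $(1,1)$ contributes to $\Psi(1-h)$ the integral of its mixed derivative
over $[1-h,1]^2$. The summands $-\frac12|t-s|^{2H}$, $\min(s,t)^{2H}$ and
$\max(s,t)^{2H}$ contribute $h^{2H}$, $1-(1-h)^{2H}$ and $(1-h)^{2H}-1$,
respectively. The singular summand in (E8) contributes
$(1-h)^{H-\kappa}h^{2\kappa}$. Hence, for small $h$ and then for all $h\in[0,1]$
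because $\Psi$ is bounded,
\[
 \Psi(1-h)=\begin{cases}
 c_Gh^{2\kappa}+O(h^{2\kappa+1}), &\text{for (E1)--(E4)},\\
 h^{2\kappa}+O(h^{2\kappa+1}+h^2), &\text{for (E5), (E6), (E8)},\\
 h^{2H}-Hh+O(h^2), &\text{for (E7)}.
 \end{cases}
\]
This gives the values of $\tau$. Since $\E[(G_t-G_s)^2]=t^{2H}\Psi(s/t)$ for
$s\le t$, it also gives continuous versions by Kolmogorov's criterion. For
$a>0$,
\[
 \frac n2\int_0^1x^{n-1}(1-x)^a\dif x
 =\frac12\Gamma(a+1)n^{-a}\big(1+O(1/n)\big).
\]
Therefore $\sigma_T=T^\kappa s_T$ tends to the stated $\sigma$, and
\begin{equation}\label{sigmarate}
 |\sigma_T-\sigma|\ \begin{cases}
 =O(T^{-1}), &\text{for (E1)--(E4)},\\
 =O(T^{-1}+T^{2\kappa-2}), &\text{for (E5), (E6), (E8)},\\
 \asymp T^{2H-1}, &\text{for (E7)}.
 \end{cases}
\end{equation}

Step 2: behavior near the axis. As $x\downarrow0$, we have $R(x,1)\sim c'x^p$
with $c'>0$, where
\[
 p=\begin{cases}
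 \min(2H,1), &\text{for (E1)},\\
 2H, &\text{for (E2), (E4)},\\
 1, &\text{for (E3), (E7)},\\
 2H', &\text{for (E5)}.
 \end{cases}
\]
For (E6) and (E8) we have $R(x,1)=O(x^p)$ with $p=H+\min(\kappa,1-\kappa)$. In
all cases $p>H$, so $T^{-H}R(1,T)=T^HR(1/T,1)\to0$. Thus $\ell=0$, and the
trivial case of Hypothesis~\ref{hyp} does not occur.

Since $|R(x,1)|\le\lambda^2x^H$, the bound $|R(x,1)|\le Cx^p$ holds for all
$x>0$. Now
\[
 \gamma_j(T)=T^H\int_0^\infty u^je^{-u}R(u/n,1)\dif u .
\]
Hence $\gamma_j(T)=O(T^{H-p})$ in all cases. By dominated convergence,
$\gamma_j(T)\asymp T^{H-p}$ for (E1)--(E5) and (E7).

Step 3: conclusion. For (E1) and (E2) we have
$\theta Ts_T-\tau=\theta(\sigma_T-\sigma)=O(T^{-1})$, so Theorem~\ref{thm:rate}
gives $r=p-H$.

For the other noises put $r_0=\min(\kappa,1-\kappa,p-H)$. Then
$\Delta_T\asymp T^{-r_0}$ if $\mu\ne0$, and $\Delta_T\asymp T^{-2r_0}$ if
$\mu=0$. For (E6) and (E8) the upper bound on $\gamma_j$ suffices here, because
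$p-H=\min(\kappa,1-\kappa)$. By \eqref{sigmarate},
$|\sigma_T-\sigma|=O(\Delta_T)$ except for (E7), where this term has exact order
$T^{-(1-2H)}$. This yields the table.
\end{proof}

\end{document}
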